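# Dummy dimensions for uniform diffeomorphic regression: exactly one per response when $d_X\ge 60\,d_Y$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of dummy dimensions that affine-diffeomorphic sequences need in order to approximate uniformly every continuous map $[0,1]^{d_X}\to\mathbb R^{d_Y}$ is studied. It is shown to be exactly $d_Y$ when $d_X\ge 60\,d_Y$ and when $d_Y\le2$, and to exceed $d_Y/2$ whenever $d_Y\le 2d_X$. With fewer dimensions the predictors are nowhere dense, whatever the kernels and the number of modules. The lower bounds extend to neural networks with continuous monotone activations. In particular, the minimal width of ReLU networks for uniform approximation is $d_X+d_Y$ when $d_X\ge60\,d_Y$ or $d_Y\le 2$. The main proof turns universality into a desuspension property of stable homotopy classes, and classes violating this property are constructed with connective K-theory.

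## 1. Introduction

We determine how many "dummy" dimensions multivariate diffeomorphic regression needs for uniform approximation, when predictors sufficiently outnumber responses. The answer is one dimension per response. No saving is possible by adding modules or changing kernels.

A diffeomorphic regression model places $n=d_X$ predictors in a space $\mathbb R^d$, deforms that space invertibly, and reads $m=d_Y$ responses through an affine map. The deformation cannot make the data cross itself, so the input is padded with $d-n$ zero coordinates to provide room. Padding by $m$ coordinates is always enough, since each response can then be written in its own coordinate (Zhang et al., 2020). That construction leaves the $n$ original coordinates untouched. One might expect that, for large $n$, a few of them could be reused.

Padding was proposed for neural ODEs by Dupont et al. (2019) and for diffeomorphic learning by Younes (2020). A parallel literature studies the least width of a universal deep network. For ReLU networks and the uniform norm, Hanin and Sellke (2017) placed this width between $n+1$ and $n+m$. Johnson (2019) extended the lower bound to other activations, and Park et al. (2021) and Kim et al. (2024) improved it when $m>n$. Li et al. (2023) and Hwang (2023) related the problem to approximation by projected embeddings, and Hwang showed that width $4$ is needed when $n=m=2$. For the stronger $C^1$ norm, Hwang (2025) derived lower bounds from the Borsuk–Ulam theorem, reaching $n+m$ at special pairs such as $(8,8)$ and $(16,8)$. Recent bounds for residual networks are in Zhou et al. (2026). To our knowledge, the best general lower bound in the uniform norm for $m\le n$ has remained $n+1$.

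The FineMorphs model of Lohr and Younes (2023) raises the question in its most general form. It allows vector responses and arbitrary sequences of affine and diffeomorphic modules, and it leaves the internal dimensions to the user. Its baseline has a single dummy dimension and is tested on scalar responses.

In this paper, we obtain three results on predictors of the form
$$
F=A_\ell\circ\varphi_\ell\circ A_{\ell-1}\circ\cdots\circ\varphi_1\circ A_0 . \tag{1}
$$
First, for $n\ge60m$, uniform universality requires an internal dimension of at least $n+m$. Second, for all $m\le2n$, it requires a dimension greater than $n+m/2$. This settles the case of two responses for every $n$. Third, both bounds hold for deep networks with continuous monotone activations, so the upper bound of Hanin and Sellke is exact when $n\ge 60m$ or $m\le2$.

## Notation

We write $Q=[0,1]^n$ and give $C(Q,\mathbb R^m)$ the uniform norm. Smooth means $C^\infty$. For a based space $U$, its $c$-fold suspension is $\Sigma^cU$, and $U_+$ is $U$ with a disjoint base point. The stable homotopy groups are
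$$
\pi^s_t(U)=\varinjlim_c\ \pi_{t+c}(\Sigma^cU).
$$
A class in $\pi_t^s(U)$ is *realized after $c$ suspensions* if it comes from $\pi_{t+c}(\Sigma^cU)$.

## 2. Model

In (1), each $\varphi_q$ is a $C^1$ diffeomorphism of $\mathbb R^{d_q}$. The $A_q$ are affine maps between consecutive spaces, starting from $\mathbb R^n$ and ending in $\mathbb R^m$. Zero padding and removal of coordinates are absorbed into $A_0$ and $A_\ell$.

Let $\mathcal F_d\subset C(Q,\mathbb R^m)$ be the set of all such predictors, of any depth $\ell$, with every $d_q\le d$. Define
$$
w(n,m)=\min\{d:\ \mathcal F_d\text{ is dense in }C(Q,\mathbb R^m)\}.
$$
The number of dummy dimensions needed is $w(n,m)-n$. In FineMorphs, $\varphi_q$ must also be a flow of vector fields in a Hilbert space $V_q$. Lower bounds on $w$ therefore apply to every choice of these spaces.

The upper bound
$$
w(n,m)\le n+m \tag{2}
$$
is attained with one diffeomorphic module. Given a smooth $f$, consider the field $\chi(x,y)\,(0,f(x))$ on $\mathbb R^n\times\mathbb R^m$, where $\chi$ is a smooth cutoff equal to $1$ on a large ball. Its time-one flow sends $(x,0)$ to $(x,f(x))$ for $x\in Q$. This field belongs to the Hilbert space of any Matérn kernel, so $f$ is represented exactly and at finite cost.

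## 3. Dummy Dimensions

**Theorem 1.** *Assume that $n\ge60m$, or that $n$ is odd and $n\ge30m$, or that $m\le2$. Then*
$$
w(n,m)=n+m,
$$
*and $\mathcal F_d$ is nowhere dense in $C(Q,\mathbb R^m)$ for every $d<n+m$.*

In the remaining cases with $m\le 2n$, the number of dummy dimensions is determined within a factor of two.

**Theorem 2.** *If $m\le2n$, then $w(n,m)\ge n+\lfloor m/2\rfloor+1$.*

Theorem 2 is proved in Appendix A. Theorem 1 is deduced in Section 5 from results proved in Appendices B and C.

## 4. Embedding Reduction

The depth of the model can be removed from the problem. The first part of the next lemma is standard; see Li et al. (2023) and Hwang (2023).

**Lemma 3.**

(i) *Suppose that $d\ge\max(n,m)$ and that $\mathcal F_d$ is dense. Let $B\subset\mathbb R^n$ be a closed ball, $f:B\to\mathbb R^m$ a continuous map, and $\epsilon>0$. Then there is a smooth embedding $(g,h):B\to\mathbb R^m\times\mathbb R^{d-m}$ with $\|g-f\|_\infty<\epsilon$.*

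(ii) *If $\mathcal F_d$ is not dense, it is nowhere dense.*

*Proof.* (i) After an affine change of variable, assume $B\subset Q$. Extend $f$ to $Q$ and approximate it by a predictor (1). Pad all internal spaces to dimension $d$, extending the diffeomorphisms by the identity.

An arbitrarily small perturbation makes $A_0$ injective, the inner affine maps invertible, and $A_\ell$ surjective. Completing $A_\ell$ to an affine isomorphism of $\mathbb R^d$ gives a $C^1$ embedding whose first $m$ coordinates approximate $f$. A sufficiently $C^1$-close smooth map is still an embedding of $B$.

(ii) Let $f_0\notin\overline{\mathcal F_d}$. Any continuous map can be changed by an arbitrarily small amount so that, on a small subcube, it equals a translated and rescaled copy of $f_0$. The form (1) is preserved by affine changes of input and output. Hence the modified map is not in $\overline{\mathcal F_d}$. ∎

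## 5. Level Sets

If $(g,h)$ embeds a ball in $\mathbb R^{n+s}$, then $h$ embeds each regular level set of $g$ with codimension $s$. The level sets of an approximation of $f$ may differ greatly from those of $f$, but their framed bordism classes persist. This gives a necessary condition for universality, proved in Appendix B.

**Proposition 4.** *Let $n>m$ and $s\ge0$, and suppose that $\mathcal F_{n+s}$ is dense. Let $U$ be a finite based CW complex. Then every class in $\pi^s_{n-m}(U)$ that is realized after $m$ suspensions is realized after $s$ suspensions.*

The complex $U$ is arbitrary. In Appendix C we use this freedom to prescribe both the degree of a class and the exact number of suspensions it needs.

**Theorem 5.** *Let $m\ge3$. Assume that $n\ge60m$, or that $n$ is odd and $n\ge30m$. Then there are a finite complex $U$ and a class in $\pi^s_{n-m}(U)$ that is realized after $m$ suspensions but not after $m-1$.*

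*Proof of Theorem 1.* For $m\le2$, Theorem 2 gives $w(n,m)\ge n+m$. For $m\ge3$, Theorem 5 and Proposition 4 show that $\mathcal F_{n+m-1}$ is not dense. The result follows from (2) and Lemma 3(ii). ∎

## 6. Objective Function

FineMorphs is trained with squared error loss and the penalty
$$
\mathcal R=\sum_q d_{V_q}(\mathrm{id},\varphi_q)^2+\lambda\sum_q\|M_q\|^2 .
$$
Here $d_{V_q}$ is the geodesic distance associated with $V_q$, $M_q$ is the linear part of $A_q$, and $\lambda>0$. Density in $L^2$ can hold in smaller dimensions than uniform density (Park et al., 2021; Cai, 2023). Our lower bounds show that such approximation can force the penalty to diverge.

**Corollary 6.** *Fix an architecture with all $d_q<w(n,m)$ and with each $V_q$ continuously embedded in $C_0^1$. Fix a probability measure $\mathbb P$ with support $Q$. For every $f$ in an open dense subset of $C(Q,\mathbb R^m)$, and every $C<\infty$,*
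$$
\inf\Big\{\int\|F-f\|^2\,d\mathbb P:\ \mathcal R\le C\Big\}>0 .
$$

*Proof.* Take $f\notin\overline{\mathcal F_d}$, where $d=\max_q d_q$. By Grönwall's inequality, predictors with $\mathcal R\le C$ share a Lipschitz constant. If a sequence of them converged to $f$ in $L^2(\mathbb P)$, it would be uniformly bounded. By the Arzelà–Ascoli theorem, a subsequence would then converge to $f$ uniformly, a contradiction. ∎

This open set contains a dense set of polynomial maps. In dimension $n+m$ with a Matérn kernel, each of them has an exact representation with finite penalty.

## 7. Beyond Diffeomorphisms

**Corollary 7.** *Consider feed-forward networks of arbitrary depth with a continuous monotone activation. If those with hidden widths at most $d$ are dense in $C(Q,\mathbb R^m)$, then $d\ge w(n,m)$. Under the assumptions of Theorem 1, the minimal width of uniformly universal ReLU networks is exactly $n+m$.*

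*Proof.* Mollifying the activation and adding a small linear term of the same monotonicity exhibits it as a locally uniform limit of diffeomorphisms of $\mathbb R$. Every network of width at most $d$ therefore lies in $\overline{\mathcal F_d}$. Hanin and Sellke (2017) prove that ReLU networks of width $n+m$ are dense in $C(Q,\mathbb R^m)$. ∎

## 8. Discussion

Table 1 compares our bounds with earlier ones. Since $w(n,m)$ is nondecreasing in $m$, a single dummy dimension gives uniform universality exactly when the response is scalar.

**Table 1.** Minimal width for uniform approximation.

| Range | Bound | Reference |
|---|---|---|
| all $n,m$ (ReLU) | between $n+1$ and $n+m$ | Hanin and Sellke (2017) |
| $n<m\le2n$ | at least $m+1$ | Kim et al. (2024) |
| all $n,m$ | $w\le\max(2n+1,m)$ | Hwang (2023) |
| $n=m=2$ | $w=4$ | Hwang (2023) |
| $m\le2n$ | $w\ge n+\lfloor m/2\rfloor+1$ | Theorem 2 |
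| $m\le 2$ or $n\ge60m$ | $w=n+m$ | Theorem 1 |

The third row shows that $w(n,m)=n+m$ can hold only if $n\ge m-1$. A linear condition relating $n$ and $m$ is thus necessary in Theorem 1, although the constant $60$ has not been optimized.

The proofs draw on several older ideas. Approximability by embeddings is a classical topic (Repovš and Skopenkov, 1998; Melikhov, 2004). So is the relation between desuspension and framed embeddings (Hsiang et al., 1965). The antipodal argument of Appendix A is close to that of Hwang (2025), but needs no control on the derivatives of the approximation. Appendix C uses the filtration that underlies the root invariant (Mahowald and Ravenel, 1993). There, the usual tool for moving classes between dimensions is James periodicity, whose period is exponential in $m$. Lemmas 8 and 9 replace it by a construction whose cost is linear in $m$.

## 9. Summary

For $d_X\ge60\,d_Y$, and for $d_Y\le2$, affine-diffeomorphic regression is uniformly universal precisely when one dummy dimension is available for each response. The same threshold gives the minimal width of ReLU networks. For the other pairs with $d_Y\le2d_X$, the number needed is greater than $d_Y/2$ and at most $d_Y$. Its exact value in general is not determined here.

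## Appendix A. A Lower Bound from Antipodal Pairs

We prove Theorem 2. Put $p=\lceil m/2\rceil$ and $k=n-p$, so that $0\le k\le n-1$. We must show that $\mathcal F_d$ is not dense for $d=m+k=n+\lfloor m/2\rfloor$.

**The target.** The unit sphere $S^k\subset\mathbb R^{k+1}\subset\mathbb R^n$ has a tubular neighborhood with coordinates $(z,\xi)\in S^k\times\mathbb R^p$. For small $\xi$, let
$$
f(z,\xi)=f_0(z)+\big(M_+(z)+M_-(z)\big)\xi .
$$
Here $f_0:S^k\to\mathbb R^m$ is even, and $M_+$ and $M_-$ are $m\times p$ matrix functions, even and odd respectively. All three are smooth. Extend $f$ continuously to a ball $B$ containing the tube.

The difference $\Delta(x,x')=f(x)-f(x')$ vanishes at each pair $(z,-z)$. The image of its differential there is the column space of the $m\times(k+2p)$ matrix
$$
\big(df_0(z),\ M_+(z),\ M_-(z)\big).
$$
Matrices of this size with rank less than $m$ form a finite union of submanifolds of codimension at least $k+2p-m+1>k$. The triple $(f_0,M_+,M_-)$ is a section of a vector bundle over $\mathbb{RP}^k$. By jet transversality, it can be chosen so that $d\Delta$ is surjective at every pair $(z,-z)$.

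Let $\Lambda_z$ be the least-norm right inverse of this differential, and set
$$
P(z,y)=(z,-z)+\Lambda_zy,\qquad y\in\mathbb R^m .
$$
Since $\Delta$ changes sign when its arguments are exchanged, $P(-z,-y)$ is the pair $P(z,y)$ in reverse order. Also $\Delta(P(z,y))=y+O(\|y\|^2)$. Fix $\rho>0$ so small that, for $\|y\|\le\rho$, the pair $P(z,y)$ consists of distinct points of $B$ and $\|\Delta(P(z,y))-y\|\le\rho/3$.

**The contradiction.** If $\mathcal F_d$ is dense, Lemma 3 gives an embedding $(g,h):B\to\mathbb R^{m+k}$ with $\|g-f\|_\infty<\rho/3$. Writing $P(z,y)=(x,x')$, define
$$
G(z,y)=\big(g(x)-g(x'),\ h(x)-h(x')\big).
$$
This map is odd and nowhere zero on $S^k\times\{\|y\|\le\rho\}$. When $\|y\|=\rho$, its first component has positive inner product with $y$.

Radial linear interpolation therefore extends $G$ to an odd, nowhere zero map on $S^k\times\{\|y\|\le2\rho\}$ that equals $(y,0)$ when $\|y\|=2\rho$. The extension factors through
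$$
(z,y)\mapsto\big(\sqrt{4\rho^2-\|y\|^2}\;z,\ y\big).
$$
We obtain a continuous odd map $S^{m+k}\to\mathbb R^{m+k}\setminus\{0\}$, contradicting the Borsuk–Ulam theorem. ∎

## Appendix B. Necessary Conditions for Universality

We prove Proposition 4. Put $t=n-m$. By the Pontryagin–Thom theorem, $\pi_{t+c}(\Sigma^cU_+)$ is the set of bordism classes of closed $t$-dimensional submanifolds of $\mathbb R^{t+c}$ equipped with a normal framing and a map to $U$.

**Persistence of the class.** Let $\gamma\in\pi_t^s(U)$ be realized after $m$ suspensions. The projection $\Sigma^mU_+\to\Sigma^mU$ has a homotopy section. Hence $\gamma$ comes from a framed submanifold $M^t$ in the interior of a ball $B\subset\mathbb R^n$, with a map $M\to U$.

Use the framing to identify a closed tubular neighborhood $W\subset\operatorname{int}B$ with $M\times D^m$, and map $W$ to $U$ through $M$. Let $f:B\to\mathbb R^m$ be a continuous extension of the projection $W\to D^m$.

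By Lemma 3 there is a smooth embedding $\Phi=(g,h):B\to\mathbb R^m\times\mathbb R^{t+s}$ with $\|g-f\|_\infty<1/4$. Choose a regular value $y$ of $g$ with $\|y\|<1/4$, and set
$$
M'=W\cap g^{-1}(y).
$$
The linear homotopy from $f$ to $g-y$ has no zero on $\partial W$. Thus $M'$ is a closed manifold, framed by $dg$. Making the homotopy transverse to $0$ gives a framed bordism from $M$ to $M'$ inside $W\times[0,1]$. Consequently $M'\to U$ also represents $\gamma$.

**Reduction of the codimension.** Since $B$ is contractible, the normal bundle of $\Phi$ is trivial. So $\Phi$ extends to an embedding $\widehat\Phi:B\times D^s\to\mathbb R^{n+s}$. Let $(x,\xi)$ be the resulting coordinates on its image, and let $\mathrm{pr}:\mathbb R^{n+s}\to\mathbb R^m$ be the first projection.

The submanifold $\Phi(M')$ is framed by the differentials of either
$$
(g(x)-y,\ \xi)\qquad\text{or}\qquad(\mathrm{pr}-y,\ \xi).
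$$
These two maps agree where $\xi=0$, so linear interpolation is a homotopy between the two framings.

The first framing is the image under $\widehat\Phi$ of the $s$-fold stabilization of $M'\subset B$. An embedding of a ball is isotopic to the inclusion, possibly composed with a reflection. This framing therefore represents $\pm\gamma$.

Up to the order of coordinates, the second framing is the $m$-fold stabilization of $\Phi(M')\subset\{y\}\times\mathbb R^{t+s}$, framed there by $d\xi$. It follows that $\gamma$ comes from $\pi_{t+s}(\Sigma^sU_+)$, and hence from $\pi_{t+s}(\Sigma^sU)$. ∎

## Appendix C. Existence of Classes Needing Exactly $m$ Suspensions

We prove Theorem 5, working with spectra with a homotopy coherent action of the group $C_2$ of order two.

Let $\sigma$ be the sign representation, $S^{r\sigma}$ the one-point compactification of $r\sigma$, and $S_r$ its unit sphere, so that $S_r/C_2=\mathbb{RP}^{r-1}$. The inclusion $a:S^0\to S^\sigma$ gives cofiber sequences
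$$
(S_r)_+\longrightarrow S^0\xrightarrow{\ a^r\ }S^{r\sigma}. \tag{C.1}
$$
For a spectrum $E$ with an action, put $T_cE=(S^{c\sigma}\wedge E)_{hC_2}$. Then $a$ induces maps $T_cE\to T_{c+1}E$. Smash squares carry the action exchanging the factors.

Let $ku$ be connective complex K-theory, with Bott class $\beta$. Put $R=(ku\wedge ku)_{(2)}$, with involution $\tau$, and let $K=KU_{(2)}$ with trivial action. Multiplication gives an equivariant ring map $\mu:R\to K$. The two Bott classes $u,v\in\pi_2R$ are exchanged by $\tau$, and $\mu$ sends both to $\beta$. A rational Laurent polynomial is *numerical* if it maps $\mathbb Z_{(2)}^\times$ into $\mathbb Z_{(2)}$.

We use the following published facts.

**(F1)** (Milgram, 1974; Kuhn, 1982.) Let $U$ be a $(b-1)$-connected complex, with $b\ge2$ and $t\le3b-3$. For each $c\ge0$ there is an exact sequence, natural in $U$,
$$
\pi_{t+c}(\Sigma^cU)\to\pi_t^s(U)\xrightarrow{H_c}\pi_tT_c(\Sigma^\infty U\wedge U)\xrightarrow{P_c}\pi_{t+c-1}(\Sigma^cU),
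$$
and $H_c=a^cH_0$.

**(F2)** (Adams, 1974, Part III, §17; see also Behrens et al., 2019.) One has $\pi_*R\otimes\mathbb Q=\mathbb Q[u,v]$. The image of $\pi_{2J}R$ consists of the elements $u^Jp(v/u)$, where $p$ is a numerical polynomial of degree at most $J$ and $2^Jp\in\mathbb Z_{(2)}[z]$. No nonzero torsion element of $\pi_*R$ has positive Adams filtration. In particular, the ideal $(u,v)$ is torsion-free.

**(F3)** (Bredon, 1967; Landweber, 1969; see also Guillou and Isaksen, 2020.) For each $i\ge1$ there is a stable equivariant map $\omega_i:S^{(8i-1)\sigma}\to S^0$ of degree $2^{4i}$ on fixed points.

**(F4)** (Adams, 1962.) The group $\widetilde K^0(\mathbb{RP}^{2i})$ is cyclic of order $2^i$. It is generated by $1-L$, where $L$ is the complexified tautological line bundle.

We also recall that a stable equivariant self-map of $S^0$ with underlying degree $0$ and fixed-point degree $2l$ is the element $l(2-[C_2])$ of the Burnside ring. Its image in $K^0(\mathbb{RP}^\infty)$ is therefore $l(1-L)$.

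The aim is to produce a class $\zeta$ in the third group of (F1), for $c=0$, such that $a^m\zeta=0$ and $a^{m-1}\zeta\ne0$.

### Duality

Define
$$
E_{q,e}(r)=\big[S^{q+e-e\sigma}\wedge(S_r)_+,\ E\big]^{C_2}.
$$
Restriction to $S_1$ gives the *underlying class* in $E_{q,e}(1)=\pi_qE$.

The Atiyah dual of $(S_r)_+$ is $S^{1-r\sigma}\wedge(S_r)_+$. Since $S_r$ is a finite free complex,
$$
E_{q,e}(r)\cong\pi_{q+e-1}T_{e-r}\big((S_r)_+\wedge E\big).
$$
Collapsing $S_r$ to a point defines a natural map $\partial_r:E_{q,e}(r)\to\pi_{q+e-1}T_{e-r}E$. It satisfies
$$
\operatorname{im}\partial_r=\ker a^r,\qquad a^{m-r}\partial_my=\partial_r(y|_{S_r})\quad(1\le r\le m). \tag{C.2}
$$
The first identity follows from (C.1). For the second, the inclusion $S_r\subset S_m$ is dual to the collapse $(S_m)_+\to S^{(m-r)\sigma}\wedge(S_r)_+$. Its projection to $S^{(m-r)\sigma}$ factors through the unit disc of $(m-r)\sigma$, so it is homotopic to $(S_m)_+\to S^0\to S^{(m-r)\sigma}$.

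For $c>0$, we have $T_cK=K\wedge(\mathbb{RP}^\infty/\mathbb{RP}^{c-1})$. When $c$ is odd, the reduced homology of this stunted projective space is $\mathbb Z/2$ in each odd degree $\ge c$, and zero otherwise. The Atiyah–Hirzebruch spectral sequence collapses, and the bottom cell has order exactly two in K-homology. The maps $\partial_1$ and $\partial_2$ are the inclusions of the bottom one and two cells. Hence, for $e>2$:

- **(D1)** If $e$ is even, $\partial_1$ is nonzero on $\mathbb Z_{(2)}^\times\beta^j\subset K_{2j,e}(1)$.
- **(D2)** If $e$ is odd, $\partial_2$ is injective on $K_{q,e}(2)$.

### An algebraic lemma

Let $\nu_2$ be the 2-adic valuation and $D(i)=i+\nu_2(i!)$. The polynomials
$$
g_i(z)=\binom{(z-1)/2}{i}
$$
form a $\mathbb Z_{(2)}$-basis of the numerical polynomials. The polynomials $2^{D(i)}g_i$ are monic up to units and form a basis of $\mathbb Z_{(2)}[z]$.

For $N\ge1$, put $\kappa_N=D(4N+1)$. Then
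$$
\kappa_1=8,\qquad \kappa_N+7\le\kappa_{N+1},\qquad \kappa_N\le8N,\qquad D(4N+2)=\kappa_N+2. \tag{C.3}
$$
Let $J_N$ be the even element of $\{\kappa_N,\kappa_N+1\}$.

**Lemma 8.** *If $x\in\pi_{2J_N}R$ and $\tau x=-x$, then $uvx\in(1-\tau)\pi_*R$.*

*Proof.* Write $J=J_N$, $z=v/u$ and $p^*(z)=p(1/z)$. The rational image of $x$ is $(uv)^{J/2}\xi(z)$, where $\xi$ is numerical and $\xi^*=-\xi$. The exponents of $\xi$ lie in $[-J/2,J/2]$, and $2^J\xi$ has coefficients in $\mathbb Z_{(2)}$.

Let $\mathcal P$ be the space of functions $\mathbb Z_{(2)}^\times\to\mathbb F_2$ obtained by reducing numerical polynomials of degree at most $4N+1$. In the expansion $z^{J/2}\xi=\sum c_ig_i$, the coefficient $c_i$ is even whenever $D(i)>J$. By (C.3), this holds for all $i\ge4N+2$. Since $z$ reduces to the constant function $1$, the reduction of $\xi$ belongs to $\mathcal P$.

We interpolate on well-distributed nodes, in the manner of Bhargava (1997). Take
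$$
\Omega=\{\pm5^i:\ |i|\le N\},
$$
a set of $4N+2$ points that is stable under inversion. For $r\ge2$, $(\mathbb Z/2^r)^\times=\{\pm1\}\times\langle5\rangle$. So, for every $r\ge1$, the numbers of points of $\Omega$ in any two odd classes modulo $2^r$ differ by at most one. For $\omega\in\Omega$ and any unit $z$,
$$
\nu_2\prod_{\omega'\ne\omega}(z-\omega')=\sum_{r\ge1}\#\{\omega'\ne\omega:\ \omega'\equiv z \bmod 2^r\},
$$
and each term is smallest at $z=\omega$. Thus the Lagrange polynomials of $\Omega$ are numerical. In particular, an element of $\mathcal P$ that vanishes on $\Omega$ is zero.

By interpolation, choose a numerical Laurent polynomial $\theta$ with exponents in $[-2N,2N+1]$ such that
$$
\theta(\pm5^i)=\xi(\pm5^i)\quad(0<i\le N),\qquad \theta(\pm5^i)=0\quad(-N\le i\le0).
$$
Since $\xi^*=-\xi$, and in particular $\xi(\pm1)=0$, we have $\xi=\theta-\theta^*$ on $\Omega$. The reductions of $\xi$, $\theta$ and $\theta^*$ all belong to $\mathcal P$. Therefore
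$$
G=\theta+\tfrac12(\xi-\theta+\theta^*)
$$
is numerical, and $G-G^*=\xi$.

The exponents of $G$ lie in $[-J/2,J/2]$, because $J\ge7N+1\ge4N+2$. The coefficients of $2^{\kappa_N}\theta$, and hence those of $2^{J+1}G$, lie in $\mathbb Z_{(2)}$. By (F2), $u(uv)^{J/2}G(v/u)$ is the image of some $x'\in\pi_{2J+2}R$.

The element $(1-\tau)(vx')-uvx$ vanishes rationally and belongs to the ideal $(u,v)$. By (F2) it is zero. ∎

### Equivariant extension

Call $y\in R_{2j,e}(r)$ *unimodular* if $\mu$ sends its underlying class into $\mathbb Z_{(2)}^\times\beta^j$.

**Lemma 9.** *If $m\ge3$, $j\ge4m-4$ and $e$ is even, then $R_{2j,e}(m)$ contains a unimodular element.*

*Proof.* We use two equivariant classes that are unimodular on every $S_r$. The first is $\beta\wedge\beta:S^{2+2\sigma}\to R$, with underlying class $uv$.

For the second, let $\eta:S^\sigma\to S^0$ be the stable Hopf map with complex conjugation, which has fixed-point degree $\pm2$. Its underlying class vanishes in $\pi_1R$. By (C.1), its image in $R$ equals $a\bar v$ for some $\bar v:S^{2\sigma}\to R$. Write $\mu(\bar v)$ as $\chi$ times the Thom class of $L$, with $\chi\in K^0(\mathbb{RP}^\infty)$. Multiplying by $a^2$ shows that $\chi\cdot(1-L)$ equals $1-L$ up to a unit. Restricting to $\mathbb{RP}^2$ shows that $\chi$ has odd rank. So $\bar v$ is unimodular.

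Let $\mathsf P(r,j)$ be the statement that $R_{2j,e}(r)$ contains a unimodular element for every even $e$. Multiplication by either of our two classes preserves the parity of $e$. Multiplication by $\bar v$ gives
$$
\mathsf P(r,j)\Rightarrow\mathsf P(r,j+1).
$$

The space $S_{r+1}$ is obtained from $S_r$ by attaching one free $r$-cell. The obstruction to extending $y\in R_{2j,e}(r)$ is therefore an element $x\in\pi_{2j+r-1}R$. Multiplying $y$ by $\beta\wedge\beta$ replaces $x$ with $uvx$.

If $r$ is even, $x$ has odd degree and is torsion. Then $uvx=0$ by (F2), and so
$$
\mathsf P(r,j)\Rightarrow\mathsf P(r+1,j+2)\qquad(r\text{ even}). \tag{C.4}
$$

Now let $r=2N+1\ge3$. The obstruction is a cocycle in the cellular cochain complex of $S_\infty$, whose differentials are alternately $1-\tau$ and $1+\tau$. There is no sign twist because $e$ is even. Thus $\tau x=-x$. Moreover, changing $y$ on the top cell of $S_r$ changes $x$ by an arbitrary element of the image of $1-\tau$, and leaves the underlying class unchanged. Lemma 8 gives
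$$
\mathsf P(2N+1,\,J_N-N)\Rightarrow\mathsf P(2N+2,\,J_N-N+2). \tag{C.5}
$$

The unit of $R$ is invariant, so $\mathsf P(2,0)$ holds, and then so does $\mathsf P(3,2)$. We claim that $\mathsf P(2N+1,\kappa_N-N)$ holds for all $N\ge1$. This is true for $N=1$. If it is true for $N$, then (C.5) and (C.4) give $\mathsf P(2N+3,J_N-N+4)$. By (C.3),
$$
J_N-N+4\le\kappa_N-N+5\le\kappa_{N+1}-(N+1),
$$
which completes the induction.

Since $\kappa_N\le8N$, we obtain $\mathsf P(2N+1,7N)$ and $\mathsf P(2N+2,7N+3)$. These imply $\mathsf P(m,j)$ for all $m\ge3$ and $j\ge4m-4$. ∎

### Construction of the class

Choose $j\in\{4m-4,4m-3\}$ with $j\equiv\lceil n/2\rceil\pmod 2$. Let $X$ be the finite $(2j+m-1)$-skeleton of $ku$, and put $E=X\wedge X$. We also write $\mu$ for the composite $E\to R\to K$.

An odd multiple of any element given by Lemma 9 is defined before localization at $2$. It then lifts to $E$, because its source has dimension $2j+m-1$ and the cofiber of $E\to ku\wedge ku$ has no cells below dimension $2j+m$. So $E_{2j,e}(m)$ contains a unimodular element for every even $e$.

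We now find integers $q,e$ and an element $y\in E_{q,e}(m)$ such that
$$
q+2e=n+1,\qquad a^{m-1}\partial_my\ne0. \tag{C.6}
$$
In both cases below, the assumption on $n$ gives $e>2$.

**Odd $n$.** Put $q=2j$ and $e=(n+1)/2-j$, which is even. Take $y$ unimodular. By (C.2), $a^{m-1}\partial_my=\partial_1(y|_{S_1})$, and by (D1) its image under $\mu$ is nonzero. In this case $q\le8m-6$.

**Even $n$.** Let $8i$ be the least multiple of $8$ exceeding $2j+2m-2$. Put
$$
k=8i-1,\qquad q=2j+k,\qquad e=n/2-j+1-4i .
$$
Then $e$ is odd, $q+2e=n+1$, and $q\le4j+2m+5\le18m-7$. Take a unimodular $y_0\in E_{2j,e+k}(m)$, and set $y=\omega_iy_0\in E_{q,e}(m)$, with $\omega_i$ as in (F3).

We first check that the image of $\omega_i$ in $K$ has nonzero restriction to $S_2$. Otherwise, by (C.1), that image would be divisible by $a^2$. The image of $a^k\omega_i$ would then be divisible by $a^{k+2}$, and would vanish on $\mathbb{RP}^{k+1}=\mathbb{RP}^{8i}$. But it equals $2^{4i-1}(1-L)$, which is nonzero there by (F4).

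The class $\mu(y_0)$ restricts to a unit at each point. So multiplication by it is an isomorphism on the groups $K_{*,*}(2)$, and $\mu(y)|_{S_2}\ne0$. By (C.2) and (D2),
$$
\mu(a^{m-2}\partial_my)\ne0. \tag{C.7}
$$

Suppose that $a^{m-1}\partial_my=0$. By (C.2), $a^{m-2}\partial_my=\partial_1x$ for some $x\in E_{q+1,e-1}(1)=\pi_{q+1}E$. This group is finite, because $E$ is a finite spectrum and
$$
q+1=2j+8i>2(2j+m-1)\ge\dim E .
$$
Since $\pi_*K$ is torsion-free, $\mu(x)=0$. This contradicts (C.7), and proves (C.6).

### Realization by a space

Put $b=e-m$ and $t=n-m=q+2b+m-1$. The bounds on $q$ give $3q+4m+3\le28m-15$ for odd $n$, and $3q+4m+3\le58m-18$ for even $n$. In both cases $n\ge3q+4m+3$, which is equivalent to $b\ge q+m+2$. Consequently
$$
t\le3b-3,\qquad \dim X\le b-3 .
$$

By the Freudenthal theorem, $\Sigma^bX$ is the suspension spectrum of a finite $(b-1)$-connected complex $U_0$. Equivariantly, $\Sigma^\infty U_0\wedge U_0\simeq S^{b+b\sigma}\wedge E$, so
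$$
\pi_tT_c(\Sigma^\infty U_0\wedge U_0)=\pi_{q+e-1}T_{b+c}E .
$$
For $c=0$, this group contains $\zeta=\partial_my$. By (C.2) and (C.6),
$$
a^m\zeta=0,\qquad a^{m-1}\zeta\ne0. \tag{C.8}
$$

Form $U$ by attaching a $t$-cell to $U_0$ along $P_0\zeta\in\pi_{t-1}(U_0)$. The complex $U$ is still $(b-1)$-connected. The cells added to the smash square have dimension at least $t+b\ge t+2$. So the groups $\pi_tT_c$ are unchanged for all $c\ge0$, and (C.8) still holds for $U$.

By naturality, $P_0\zeta=0$ in $\pi_{t-1}(U)$. By (F1), there is $\gamma\in\pi_t^s(U)$ with $H_0\gamma=\zeta$. Then $H_m\gamma=0$ and $H_{m-1}\gamma\ne0$. Applying (F1) with $c=m$ and with $c=m-1$ shows that $\gamma$ is realized after $m$ suspensions but not after $m-1$. This proves Theorem 5. ∎
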